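\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tW}{\widetilde{W}}

\begin{document}

\title{The Exact Variable-Length Reliability Function of Two Classes of Multiple-Access Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable-length codes for the two-user discrete memoryless multiple-access channel (MAC) with noiseless feedback and strictly positive transition probabilities. We prove a single-letter upper bound on the reliability function and show that a three-stage scheme attains it, at every pair of positive rates, for two classes of channels. The first class consists of the channels whose transition probability is a function of $(x_1,y)$ times a function of $(x_2,y)$. The second is a class of collision channels defined by strict inequalities, and for suitable alphabets it is a nonempty open set. For any other positive channel, the same formula holds up to explicit errors in exponent and rate, which are small when the channel is close to the first class. A closed-form example shows that the reliability function need not be concave in the rate pair. The reliability function of a general MAC remains open.
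\end{abstract}

\section{Introduction}
When feedback is noiseless and the decoding time may be random, the best error exponent of a discrete memoryless channel is known at every rate. Burnashev \cite{Burnashev} proved that it equals $D(1-R/C)$, where $C$ is the capacity and $D$ is the largest divergence between two rows of the channel. Yamamoto and Itoh \cite{YI} attained it with a data stage followed by a confirmation stage. Berlin et al.\ \cite{Berlin} gave a short converse that finds these two stages inside an arbitrary code.

Much less is known for the multiple-access channel (MAC). Feedback can enlarge its capacity region \cite{GW}, which has a multi-letter description \cite{Kramer} and a single-letter outer bound based on dependence balance \cite{HW}. Heidari, Anastasopoulos and Pradhan \cite{HAP18} gave the bounds
\begin{equation}\label{eq:old}
D_l\Big(1-\frac{\|\underline R\|}{C(\theta_R)}\Big)\le E(R_1,R_2)\le D_u\Big(1-\frac{\|\underline R\|}{C(\theta_R)}\Big)
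\end{equation}
on the reliability function. Here $C(\theta_R)$ is the radius of the feedback-capacity region in the direction of $\underline R=(R_1,R_2)$, and $D_l\le D_u$ are constants of the channel. In later work \cite{HAP23}, the same authors added a hybrid stage, in which one user confirms while the other still sends data, and gave a refined multi-letter upper bound. These papers obtain matching bounds at all rates for parallel channels and for channels with $D_l=D_u$, such as certain modulo-additive ones. Both families are constrained by equalities and have empty interior.

We consider MACs with strictly positive transition probabilities, and positive rates. Our results concern the single-letter function $E_*$ defined in \eqref{eq:star}, which optimizes over the three stages and over the user who finishes first.
\begin{itemize}
\item If $Q(y|x_1,x_2)=F(x_1,y)G(x_2,y)$, then $E=E_*$ at all rate pairs (Theorem \ref{thm:product}).
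\item The same holds for the collision channels that satisfy two explicit inequalities (Theorem \ref{thm:collision}). For suitable alphabets they form a nonempty open set. To our knowledge, the reliability function was not known at all rates on any open set of MACs.
\item For every positive MAC,
\[
E_*(R_1,R_2)-\Delta\le E(R_1,R_2)\le E_*(R_1-\epsilon,R_2-\epsilon)+\Delta .
\]
Here $\Delta$ measures the departure from product form, and $\epsilon=O(\sqrt\Delta)$ as $\Delta\to0$ when the entries of $Q$ stay bounded away from zero (Theorem \ref{thm:product}). This is informative for small $\Delta$.
\end{itemize}

The coding scheme is that of \cite{HAP23}, with a sharper analysis of the hybrid stage. Our main contribution is the converse, Theorem \ref{thm:upper}, which holds for every positive MAC. Its difficulty is that the order in which the users finish may depend on the channel outputs. Averaging over this order loses too much, because the answer need not be concave (Example \ref{ex:collision}). We therefore locate the three stages on a single sample path.

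Section \ref{sec:def} sets up the problem. Sections \ref{sec:lower} and \ref{sec:upper} give the lower and the upper bound. Section \ref{sec:tight} shows when they agree and works out two examples, and Section \ref{sec:concl} concludes.

\section{Problem Formulation and Definitions}\label{sec:def}
The MAC has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$ and transition probability $Q(y|x_1,x_2)$. We write $x=(x_1,x_2)\in\mathcal X=\mathcal X_1\times\mathcal X_2$ and $Q_x=Q(\cdot|x)$. Logarithms are natural. Throughout the paper \emph{all entries of $Q$ are positive}, and
\[
L\triangleq\max_{x,y}\log\frac1{Q(y|x)} .
\]
After unused outputs are deleted, this is the case $D_u<\infty$ of \eqref{eq:old}.

\begin{definition}
An $(M_1,M_2,N)$ variable-length code (VLC) carries independent messages $W_i$, uniform on $\{1,\dots,M_i\}$. At each time $t\ge1$, user $i$ sends $X_{i,t}=e_{i,t}(W_i,Y^{t-1})$. The receiver has a stopping time $T\ge1$ of the output process, with $\EE[T]\le N$, and an estimate $\hat W=(\hat W_1,\hat W_2)$ that is a function of $Y^T$. The error probability is $P_e=\Pr(\hat W\ne W)$, where $W=(W_1,W_2)$.
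\end{definition}

\begin{definition}
For $R_1,R_2>0$, the reliability function $E(R_1,R_2)$ is the supremum of $\liminf\frac1N\log\frac1{P_e}$ over sequences of VLCs with $N\to\infty$ and $\liminf\frac1N\log M_i\ge R_i$, $i=1,2$.
\end{definition}

\subsection{Rate Regions and Channel Constants}
Let $\mathcal C$ be the capacity region of fixed-length feedback codes under average error probability. Let $\mathcal C_0$ be the convex hull of the pairs $(r_1,r_2)$ with $0\le r_i\le I(X_i;Y)$ for some independent $X_1,X_2$. These pairs are achievable without feedback, so $\mathcal C_0\subseteq\mathcal C$. For a distribution $P$ on $\mathcal X$, put
\[
I^1(P)=I(X_1;Y|X_2),\qquad I^2(P)=I(X_2;Y|X_1),\qquad I^3(P)=I(X_1X_2;Y).
\]
Following \cite{HAP18}, for $x,z\in\mathcal X$ let
\[
D_1(x\|z)=D(Q_x\|Q_{z_1,x_2}),\qquad D_2(x\|z)=D(Q_x\|Q_{x_1,z_2}),\qquad D_3(x\|z)=D(Q_x\|Q_z).
\]
We measure the interaction between the users by
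\begin{equation}\label{eq:Delta}
\Delta\triangleq\max_{x,z,y}\log\frac{Q(y|x_1,x_2)\,Q(y|z_1,z_2)}{Q(y|z_1,x_2)\,Q(y|x_1,z_2)}\ \ge0 .
\end{equation}
Thus $\Delta=0$ if and only if every matrix $Q(y|\cdot,\cdot)$ has rank one, that is, $Q(y|x)=F(x_1,y)G(x_2,y)$. We then say that $Q$ has \emph{product form}. Averaging the logarithm in \eqref{eq:Delta} over $y\sim Q_x$ gives
\begin{equation}\label{eq:D3}
D_3(x\|z)\ge D_1(x\|z)+D_2(x\|z)-\Delta .
\end{equation}

\subsection{Notation for the Three Stages}
The confirmation stage is described by the convex set $\mathcal D$ of triples $(d_1,d_2,d_3)$ with $d_i=\EE[D_i(X\|Z)]$ for some distribution $P_{XZ}$ on $\mathcal X\times\mathcal X$. The constants in \eqref{eq:old} are $D_l=\max_{\mathcal D}\min_id_i$ and $D_u=\max_{\mathcal D}\max_id_i$.

The hybrid stage in which user 1 confirms is described by the set $\mathcal H$ of triples $(\rho,h,\bar h)$ with
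\[
\rho=I(X_2;Y|X_1Z_1),\qquad h=\EE\big[D(Q_{X_1,X_2}\|Q_{Z_1,X_2})\big],\qquad \bar h=D(P_{X_1Z_1Y}\|P_{X_1Z_1Y'}).
\]
Here $P_{X_1Z_1X_2}$ is any distribution on $\mathcal X_1\times\mathcal X_1\times\mathcal X_2$, and given these inputs $Y\sim Q_{X_1,X_2}$ and $Y'\sim Q_{Z_1,X_2}$. Both $\mathcal D$ and $\mathcal H$ are compact.

\begin{definition}
A \emph{schedule} for $(R_1,R_2)$ with user 1 first consists of durations $\alpha,\eta,\gamma\ge0$, data rates $(r_1,r_2)$, a triple in $\mathcal H$ and a triple in $\mathcal D$, such that
\begin{equation}\label{eq:sched}
\alpha+\eta+\gamma\le1,\qquad R_1\le\alpha r_1,\qquad R_2\le\alpha r_2+\eta\rho .
\end{equation}
\end{definition}

Every maximum over schedules also ranges over those with user 2 first, for which the two users are exchanged in all formulas. A maximum over the empty set is $0$. For real $R_1,R_2$, define
\begin{equation}\label{eq:star}
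E_*(R_1,R_2)\triangleq\max_{\text{schedules with }(r_1,r_2)\in\mathcal C_0}\ \min\{\eta h+\gamma d_1,\ \gamma d_2\}.
\end{equation}

\section{A Three-Stage Lower Bound for the Reliability Function}\label{sec:lower}
Fix a schedule with $(r_1,r_2)\in\mathcal C$ and user 1 first. Transmission proceeds in blocks of length $n$, and the message of user 2 is split into two parts. The random choices below are known to all terminals. They are fixed at the end of the proof.

\paragraph*{\textbf{Stage 1}} For $\alpha n$ channel uses, a fixed-length feedback code carries $W_1$ and the first part of $W_2$. The users learn the receiver's estimates from the feedback.

\paragraph*{\textbf{Stage 2}} For $\eta n$ uses, pairs $(X_1,Z_1)$ are drawn i.i.d.\ from $P_{X_1Z_1}$. User 1 sends the $X_1$-sequence if its message was decoded correctly, and the $Z_1$-sequence otherwise. User 2 sends the second part of $W_2$, using codewords drawn from $P_{X_2|X_1Z_1}$. The receiver looks for a unique codeword that, together with the other sequences, is typical for $P_{X_1Z_1X_2Y}$.

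\paragraph*{\textbf{Stage 3}} For $\gamma n$ uses, pairs $(X,Z)$ are drawn i.i.d.\ from $P_{XZ}$. User $i$ sends the $X_i$-sequence if its whole message was decoded correctly, and the $Z_i$-sequence otherwise.

\paragraph*{\textbf{Decoding}} The receiver accepts its estimates if Stage 2 produced a unique codeword and the sequences of Stage 3 are typical for $P_{XZ}(x,z)Q(y|x)$. Otherwise the messages are sent again in a new block.

\begin{theorem}\label{thm:lower}
For every positive MAC and all $R_1,R_2>0$,
\[
E(R_1,R_2)\ge\max_{\text{schedules with }(r_1,r_2)\in\mathcal C}\ \min\{\eta h+\gamma d_1,\ \gamma d_2,\ \eta\bar h+\gamma d_3\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

The choice $\eta=0$ gives the lower bound in \eqref{eq:old}. The bound of \cite[Theorem 4]{HAP23} corresponds to a constant pair $(X_1,Z_1)$, with $\bar h$ in place of $h$. By data processing, $h\ge\bar h$.

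\section{A Single-Letter Upper Bound for the Reliability Function}\label{sec:upper}
A code may gather evidence against wrong messages while both users are still sending data. We bound this evidence by approximating $Q$ from below by a product. For a distribution $P$ on $\mathcal X$, with $X\sim P$ and $Y\sim Q_X$, let
\begin{equation}\label{eq:b}
b(P)\triangleq\min_{f,g}\ \EE\big[\log Q(Y|X)-f(X_1,Y)-g(X_2,Y)\big].
\end{equation}
The minimum is over functions with values in $[-L,L]$ such that $f(x_1,y)+g(x_2,y)\le\log Q(y|x)$ for all $x,y$.

\begin{lem}\label{lem:b}
The function $b$ is continuous, and $0\le b(P)\le\Delta\,P(X_i\ne a)$ for $i=1,2$ and every $a\in\mathcal X_i$.
\end{lem}
\begin{IEEEproof}
By symmetry, take $i=2$. Choose $f(x_1,y)=\log Q(y|x_1,a)$ and $g(x_2,y)=\min_{z_1}\log\frac{Q(y|z_1,x_2)}{Q(y|z_1,a)}$. Then $\log Q-f-g$ lies in $[0,\Delta]$ and vanishes when $x_2=a$. Continuity holds because the feasible set in \eqref{eq:b} is compact and does not depend on $P$.
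\end{IEEEproof}

Let $\mathcal A$ be the set of triples $(r_1,r_2,b)$ such that, for some random variable $U$ with finitely many values and some distributions $P_u$ on $\mathcal X$,
\begin{equation}\label{eq:A}
r_1\le\EE[I^1(P_U)],\quad r_2\le\EE[I^2(P_U)],\quad r_1+r_2=\EE[I^3(P_U)],\quad b=\EE[b(P_U)].
\end{equation}
This set is compact, and $r_1,r_2\ge0$ because $I^3\ge I^1,I^2$. The equality in the sum rate implies
\begin{equation}\label{eq:DB}
\EE\big[(I^1+I^2-I^3)(P_U)\big]\ge0,
\end{equation}
which is the dependence-balance constraint of Hekstra and Willems \cite{HW}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every positive MAC and all $R_1,R_2>0$,
\[
E(R_1,R_2)\le\max_{\text{schedules with }(r_1,r_2,b)\in\mathcal A}\ \Big[\alpha b+\min\{\eta h+\gamma d_1,\ \gamma d_2\}\Big].
\]
\end{theorem}

\subsection{Proof of the Upper Bound}
As in \cite{Burnashev,Berlin}, we cut the transmission when a message is first identified and treat the remaining time as a hypothesis test. We identify messages by scores built from \eqref{eq:b}, in place of their posterior probabilities.

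Take a sequence of VLCs with rates $R_1,R_2$ and exponent at least $E>0$. Fix $\nu>0$, and put $n=\lfloor(1+\nu)N\rfloor$ and $k_i=\log M_i$. We let the encoders run until time $n$ even if $T<n$. ``With high probability'' (w.h.p.) means with probability tending to one. All $o(n)$ terms are deterministic.

\subsubsection{An auxiliary observer}
We reveal a few inputs to an observer, in the spirit of the wringing method \cite{Ahlswede}. Let $\xi_t$ be i.i.d.\ Bernoulli variables with mean $\beta=n^{-1/8}$, independent of the messages and outputs. Put $V_t=X_t$ if $\xi_t=1$, and $V_t=*$ otherwise. The code does not use these variables.

Let $\mathcal G_t$ be the $\sigma$-algebra of $(Y^t,V^t)$. Let $P_t$ be the conditional distribution of $X_t=(X_{1,t},X_{2,t})$ given $\mathcal G_{t-1}$, taken to be uniform on histories of probability zero.

\begin{lem}\label{lem:conc}
Consider $O(n^2)$ sequences $(\psi_t)_{t\le n}$, where each $\psi_t:\mathcal X\times\mathcal Y\to[-3L,3L]$ is $\mathcal G_{t-1}$-measurable. Put $\bar\psi_t(x)=\sum_yQ(y|x)\psi_t(x,y)$. W.h.p., for all these sequences and all intervals $J\subseteq\{1,\dots,n\}$, the sums
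\[
\sum_{t\in J}\psi_t(X_t,Y_t),\qquad\sum_{t\in J}\bar\psi_t(X_t),\qquad\sum_{t\in J}\sum_xP_t(x)\bar\psi_t(x)
\]
differ by at most $3n^{3/4}$.
\end{lem}
\begin{IEEEproof}
The variables $\psi_t(X_t,Y_t)-\bar\psi_t(X_t)$ and $(1-\xi_t/\beta)\bar\psi_t(X_t)$ are martingale differences for the filtration of $(W,Y^t,V^t)$. The product $\xi_t\bar\psi_t(X_t)$ is $\mathcal G_t$-measurable, so $(\xi_t/\beta)\bar\psi_t(X_t)-\sum_xP_t(x)\bar\psi_t(x)$ is a martingale difference for $(\mathcal G_t)$. All three are bounded by $6L/\beta$. By the Azuma--Hoeffding inequality, the sum of any one of them over $J$ exceeds $n^{3/4}$ in absolute value with probability at most $2\exp(-n^{1/4}/(72L^2))$. A union bound over $O(n^4)$ events completes the proof.
\end{IEEEproof}

\subsubsection{Locating the stages}
Let $(f_t,g_t)$ be a minimizer in \eqref{eq:b} for $P_t$, selected by a fixed rule. Define the scores
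\[
S_{1,t}(w)=\sum_{j\le t}f_j\big(e_{1,j}(w,Y^{j-1}),Y_j\big),\qquad S_{2,t}(w)=\sum_{j\le t}g_j\big(e_{2,j}(w,Y^{j-1}),Y_j\big).
\]
The \emph{leader} $\tW_{i,t}$ is the smallest maximizer of $S_{i,t}$ if $t<T$, and it is $\hat W_i$ if $t\ge T$.

For each $1\le s\le n$ we also define a score for user 2 that trusts the leader of user 1 at time $s$. For $t>s$, put
\begin{gather*}
u_t^s=e_{1,t}(\tW_{1,s},Y^{t-1}),\qquad z_t^s=e_{1,t}(\tW_{1,s-1},Y^{t-1}),\\
S^s_{2,t}(w)=S_{2,s}(w)+\sum_{s<j\le t}\log Q\big(Y_j\,|\,u_j^s,e_{2,j}(w,Y^{j-1})\big).
\end{gather*}
For $t\le s$, put $S^s_{2,t}=S_{2,t}$. Define $\tW^s_{2,t}$ from $S^s_{2,t}$ by the same rule as above. All leaders at time $t$ are $\mathcal G_t$-measurable.

Let $\Omega$ be the event that $T\le n$, $\hat W=W$, $W_1\ne1$ and $W_2\ne1$. By Markov's inequality,
\begin{equation}\label{eq:Omega}
\liminf\Pr(\Omega)\ge\frac{\nu}{1+\nu}>0 .
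\end{equation}
On $\Omega$, let $\sigma$ be the first time at which $\tW_{1,t}=W_1$ or $\tW_{2,t}=W_2$. Both leaders equal $1$ at time $0$, so $1\le\sigma\le T$. Let $\Omega_i=\Omega\cap\{\tW_{i,\sigma}=W_i\}$. By \eqref{eq:Omega}, after passing to a subsequence and exchanging the users if necessary, $\Pr(\Omega_1)$ is bounded away from zero. On $\Omega_1$, define
\[
\tau=\min\{t\ge\sigma:\tW^\sigma_{2,t}=W_2\}\le T,\qquad W_1'=\tW_{1,\sigma-1},\qquad W_2'=\tW^\sigma_{2,\tau-1}.
\]
The minimality of $\sigma$ and $\tau$ gives $W_i'\ne W_i$ for $i=1,2$, also when $\tau=\sigma$. Since $\sigma-1\le\tau-1<T$, these two leaders maximize their scores:
\begin{equation}\label{eq:lead}
S_{1,\sigma-1}(W_1')\ge S_{1,\sigma-1}(W_1),\qquad S^\sigma_{2,\tau-1}(W_2')\ge S^\sigma_{2,\tau-1}(W_2).
\end{equation}
Moreover, $X_{1,t}=u_t^\sigma$ for $t>\sigma$.

Let $P_{2,t}$ be the second marginal of $P_t$. For $t>\sigma$, let $\rho_t$ and $h_t$ be the values of $\rho$ and $h$ when $(X_1,Z_1)=(u_t^\sigma,z_t^\sigma)$ and $X_2\sim P_{2,t}$.

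The functions to which we apply Lemma \ref{lem:conc} below are $\mathcal G_{t-1}$-measurable once $(\sigma,\tau)$ is replaced by a fixed pair $(s,r)$. We set them to zero at times when they are not used. There are at most $n^2$ such pairs, so w.h.p.\ the lemma holds for all of them, and hence for the random pair $(\sigma,\tau)$.

\subsubsection{The rates}
\begin{lem}\label{lem:rate}
Outside an event of vanishing probability, the following hold on $\Omega_1$:
\begin{align}
k_1&\le\sum_{t\le\sigma}I^1(P_t)+o(n),\label{eq:r1}\\
k_1+k_2&\le\sum_{t\le\sigma}I^3(P_t)+\sum_{\sigma<t\le\tau}\rho_t+o(n),\label{eq:r2}\\
k_1&\ge\sum_{t\le\sigma}\big(I^3(P_t)-I^2(P_t)\big)-o(n).\label{eq:r3}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $q_t(y)$, $q_{1,t}(y|x_1)$ and $q_{2,t}(y|x_2)$ be the output distributions induced by $P_t$ and $Q$. When the conditioning letter has probability zero, use a fixed row of $Q$. All their entries are at least $e^{-L}$. Put $a=n^{9/10}$.

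We use a standard change of measure (cf.\ \cite{VH}). Fix $s$ and a sequence $v^n$, and substitute $v^n$ for $V^n$ in all definitions. Then $q_{2,t}$ depends only on $Y^{t-1}$, and $\tW_{1,s}$ only on $Y^s$. For each $y^s$, exactly one value of $W_1$ equals the leader. Therefore
\begin{equation}\label{eq:guess}
\Pr\Big(W_1=\tW_{1,s},\ \sum_{t\le s}\log\frac{Q(Y_t|X_t)}{q_{2,t}(Y_t|X_{2,t})}\le k_1-a\Big)
\le\frac{e^{k_1-a}}{M_1M_2}\sum_{w_2,y^s}\prod_{t\le s}q_{2,t}\big(y_t|e_{2,t}(w_2,y^{t-1})\big)=e^{-a}.
\end{equation}
W.h.p.\ $V^n$ has at most $2\beta n$ entries other than $*$. The number of such sequences is at most $(n|\mathcal X|+1)^{2\beta n}=e^{o(a)}$. By a union bound over these sequences and over $s$, w.h.p.\ the event in \eqref{eq:guess} fails for the actual $V^n$ and for $s=\sigma$. On $\Omega_1$ the sum in \eqref{eq:guess} then exceeds $k_1-a$, and Lemma \ref{lem:conc} gives \eqref{eq:r1}.

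For \eqref{eq:r2}, let $q_t^s=q_t$ for $t\le s$, and $q^s_t=\sum_{x_2}P_{2,t}(x_2)Q_{u_t^s,x_2}$ for $t>s$. For fixed $s\le r$ and $v^n$, exactly one message pair equals $(\tW_{1,s},\tW^s_{2,r})$ for each $y^r$. Hence
\[
\Pr\Big(W=(\tW_{1,s},\tW^s_{2,r}),\ \sum_{t\le r}\log\frac{Q(Y_t|X_t)}{q^s_t(Y_t)}\le k_1+k_2-a\Big)\le e^{-a}\sum_{y^r}\prod_{t\le r}q_t^s(y_t)=e^{-a}.
\]
A union bound over $(s,r,v^n)$ and Lemma \ref{lem:conc} give
\[
k_1+k_2\le\sum_{t\le\sigma}I^3(P_t)+\sum_{\sigma<t\le\tau}D\big(Q_{u_t^\sigma,X_{2,t}}\|q_t^\sigma\big)+o(n),
\]
where we used $X_{1,t}=u_t^\sigma$. Apply Lemma \ref{lem:conc} again, to the function $(x,y)\mapsto D(Q_{u^\sigma_t,x_2}\|q^\sigma_t)$. Its mean under $P_t$ is $\rho_t$, which proves \eqref{eq:r2}.

Finally, $q_t$ is the conditional distribution of $Y_t$ given $\mathcal G_{t-1}$. So for fixed $w$ and $s$, the product
\[
\prod_{t\le s}\frac{q_{1,t}\big(Y_t|e_{1,t}(w,Y^{t-1})\big)}{q_t(Y_t)}
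\]
has mean one. With probability at least $1-ne^{-a}$, it is at most $e^{k_1+a}$ for all $w$ and $s$. Take $w=W_1$ and $s=\sigma$, and apply Lemma \ref{lem:conc} to the logarithm. Since $I(X_1;Y)=I^3-I^2$, this proves \eqref{eq:r3}.
\end{IEEEproof}

\subsubsection{The error probability}
Let $Z_t=(Z_{1,t},Z_{2,t})$, where $Z_{i,t}=e_{i,t}(W_i',Y^{t-1})$.

\begin{lem}\label{lem:err}
Outside an event of vanishing probability, the following hold on $\Omega_1$:
\begin{align}
\log\frac1{P_e}&\le\sum_{t\le\sigma}b(P_t)+\sum_{\sigma<t\le\tau}h_t+\sum_{\tau<t\le T}D_1(X_t\|Z_t)+o(n),\label{eq:e1}\\
\log\frac1{P_e}&\le\sum_{t\le\sigma}b(P_t)+\sum_{\tau<t\le T}D_2(X_t\|Z_t)+o(n).\label{eq:e2}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $\ell_t(w)$ be the log-likelihood of $Y^t$ under the message pair $w$, and let $\pi$ be the posterior of $W$ given $Y^T$. Conditioning on $Y^T$ gives
\[
\EE\Big[1\{\hat W=W\}\sum_{w\ne W}e^{\ell_T(w)-\ell_T(W)}\Big]=\EE\Big[\pi(\hat W)\,\frac{1-\pi(\hat W)}{\pi(\hat W)}\Big]=P_e .
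\]
By Markov's inequality, outside an event of probability at most $1/n$ we have on $\Omega$
\begin{equation}\label{eq:all}
\log\frac1{P_e}\le\ell_T(W)-\ell_T(w)+\log n\qquad\text{for all }w\ne W .
\end{equation}
We use this with $w=(W_1',W_2)$ and with $w=(W_1,W_2')$. Put
\[
\Gamma=\sum_{t\le\sigma}\big[\log Q(Y_t|X_t)-f_t(X_{1,t},Y_t)-g_t(X_{2,t},Y_t)\big].
\]
Every summand is nonnegative, and $\Gamma\le\sum_{t\le\sigma}b(P_t)+o(n)$ by Lemma \ref{lem:conc}.

From $f_t+g_t\le\log Q$ and \eqref{eq:lead},
\[
\ell_{\sigma-1}(W_1',W_2)\ge S_{1,\sigma-1}(W_1')+S_{2,\sigma-1}(W_2)\ge S_{1,\sigma-1}(W_1)+S_{2,\sigma-1}(W_2)\ge\ell_{\sigma-1}(W)-\Gamma .
\]
Time $\sigma$ adds at most $L$ to the log-likelihood ratio. Applying Lemma \ref{lem:conc} to the later times gives
\[
\ell_T(W)-\ell_T(W_1',W_2)\le\Gamma+L+\sum_{\sigma<t\le T}D_1(X_t\|Z_t)+o(n).
\]
For $\sigma<t\le\tau$ the summand is $D(Q_{u_t^\sigma,X_{2,t}}\|Q_{z_t^\sigma,X_{2,t}})$. Its mean over $X_{2,t}\sim P_{2,t}$ is $h_t$, so a second use of Lemma \ref{lem:conc} proves \eqref{eq:e1}.

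Similarly, with $j=\min\{\sigma,\tau-1\}$,
\[
\ell_{\tau-1}(W_1,W_2')\ge S_{1,j}(W_1)+S^\sigma_{2,\tau-1}(W_2')\ge S_{1,j}(W_1)+S^\sigma_{2,\tau-1}(W_2)\ge\ell_{\tau-1}(W)-\Gamma .
\]
Here we used that the terms of $S^\sigma_2$ after time $\sigma$ are exact log-likelihoods given $W_1$. Time $\tau$ adds at most $L$. By Lemma \ref{lem:conc}, the later times add at most $\sum_{\tau<t\le T}D_2(X_t\|Z_t)+o(n)$. This proves \eqref{eq:e2}.
\end{IEEEproof}

\subsubsection{Completing the proof}
Since $\Pr(\Omega_1)$ is bounded away from zero, for each large $n$ some outcome in $\Omega_1$ satisfies \eqref{eq:r1}--\eqref{eq:r3}, \eqref{eq:e1} and \eqref{eq:e2}. Fix such an outcome, and put $\alpha=\sigma/n$, $\eta=(\tau-\sigma)/n$ and $\gamma=(T-\tau)/n$. We summarize each stage as follows, choosing arbitrarily when it is empty.
\begin{itemize}
\item Let $(J_1,J_2,J_3,b)$ be the average of $(I^1,I^2,I^3,b)(P_t)$ over $t\le\sigma$.
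\item Let $(\rho,h,\bar h)\in\mathcal H$ correspond to the average, over $\sigma<t\le\tau$, of the distributions defining $(\rho_t,h_t)$. Then $h$ is the average of the $h_t$. By concavity of mutual information in the input, $\rho$ is at least the average of the $\rho_t$.
\item Let $(d_1,d_2,d_3)\in\mathcal D$ correspond to the empirical distribution of $(X_t,Z_t)$ over $\tau<t\le T$.
\end{itemize}
These quantities range over compact sets, and $k_i/n$ is bounded by \eqref{eq:r2}. Pass to a subsequence along which all of them converge, keep the same symbols for the limits, and let $\kappa_i=\lim k_i/n\ge R_i/(1+\nu)$. Then
\begin{gather*}
\alpha(J_3-J_2)\le\kappa_1\le\alpha J_1,\qquad\kappa_1+\kappa_2\le\alpha J_3+\eta\rho,\\
\frac E{1+\nu}\le\alpha b+\min\{\eta h+\gamma d_1,\ \gamma d_2\}.
\end{gather*}
Since $\kappa_1>0$, we have $\alpha>0$. Set $r_1=\kappa_1/\alpha$ and $r_2=J_3-r_1$. Then $r_1\le J_1$ and $r_2\le J_2$, so $(r_1,r_2,b)\in\mathcal A$. Also $\kappa_2\le\alpha r_2+\eta\rho$. We have found a schedule for $(R_1,R_2)/(1+\nu)$ with value at least $E/(1+\nu)$. Letting $\nu\to0$ and using compactness once more proves Theorem \ref{thm:upper}. \hfill$\blacksquare$

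\section{Tightness and Shape of the Bounds}\label{sec:tight}
\subsection{Channels of Product Form and Their Neighbors}
The next lemma shows that dependent inputs gain little when $\Delta$ is small. Put
\[
\epsilon\triangleq\Delta+L\sqrt{2\Delta}.
\]

\begin{lem}\label{lem:near}
For every $(r_1,r_2,b)\in\mathcal A$ there is $(r_1',r_2')\in\mathcal C_0$ with $r_i\le r_i'+\epsilon$, $i=1,2$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:near}.
\end{IEEEproof}

\begin{theorem}\label{thm:product}
For every positive MAC and all $R_1,R_2>0$,
\[
E_*(R_1,R_2)-\Delta\le E(R_1,R_2)\le E_*(R_1-\epsilon,R_2-\epsilon)+\Delta .
\]
In particular, $E(R_1,R_2)=E_*(R_1,R_2)$ if the channel has product form.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:D3}, $\eta\bar h+\gamma d_3\ge\gamma d_2-\Delta$. The first inequality therefore follows from Theorem \ref{thm:lower} and $\mathcal C_0\subseteq\mathcal C$. For the second, take a schedule in Theorem \ref{thm:upper} and replace its data rates by those of Lemma \ref{lem:near}. The result is a schedule for $(R_1-\epsilon,R_2-\epsilon)$, and $\alpha b\le\Delta$ by Lemma \ref{lem:b}.
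\end{IEEEproof}

Product form allows strong interference. For instance, the output may be a string of observations in which the earlier ones decide which user is observed next, and through which channel.

\begin{example}
Let the inputs be binary and let $N_1,N_2$ be independent Bernoulli$(p)$, with $0<p<1/2$. Put $Y_1=X_1\oplus N_1$. If $Y_1=0$, put $Y_2=X_2\oplus N_2$. Otherwise user 2 is jammed and $Y_2$ is a fair bit. This channel has product form. Let $h_b$ be the binary entropy, $c=\log2-h_b(p)$ and $\delta=(1-2p)\log\frac{1-p}p$. For positive rates in $\mathcal C_0$, we claim that $E(R_1,R_2)/\delta$ is the largest $t\in[0,1]$ such that, for some $u\in[p,1-p]$,
\[
R_1\le(1-t)\big(h_b(u)-h_b(p)\big),\qquad \frac{R_2}c+t\le(1-t)u+t(1-p).
\]

Consider a schedule of value $t\delta$. User 1 gains divergence at most $\delta$ per use, so its data lie in the first fraction $1-t$ of the block. Let $u$ be the average of $\Pr(Y_1=0)$ over that fraction. Concavity of $h_b$ gives the first inequality. A use with $\Pr(Y_1=0)=u'$ gives user 2 either rate at most $u'c$ or divergence at most $u'\delta$, which gives the second. Conversely, user 1 can keep $u$ fixed and then confirm with $(X_1,Z_1)=(0,1)$, while user 2 sends fair bits until its data are delivered and then confirms.
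\end{example}

\subsection{An Open Set of Collision Channels}
Suppose that each input alphabet contains an \emph{idle} letter $0$ and at least one other, \emph{active}, letter. A user is \emph{alone} when it is active and the other user is idle. Let $\mathcal Q_i$ be the set of rows of $Q$ in which user $i$ is alone, and let $C_i$ be the capacity of the channel formed by these rows. Let $\theta$ be the total variation distance between the convex hulls of $\mathcal Q_1$ and $\mathcal Q_2$. Finally, put
\[
K=\max_{x_1,x_2\ne0}\max\big\{D(Q_{0,0}\|Q_{x_1,0}),\,D(Q_{0,0}\|Q_{0,x_2}),\,D(Q_{x_1,x_2}\|Q_{x_1,0}),\,D(Q_{x_1,x_2}\|Q_{0,x_2})\big\}.
\]

\begin{theorem}\label{thm:collision}
Let $Q$ be a positive MAC with $C_1,C_2,\theta>0$ such that
\begin{equation}\label{eq:coll}
\frac K{C_1}+\frac K{C_2}+\frac\Delta{D_l}\Big(1+\frac{2K}{\theta^2}\Big)<1,\qquad
\Delta<\min_{i=1,2}\ \min_x\max_zD_i(x\|z).
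\end{equation}
Then $E(R_1,R_2)=E_*(R_1,R_2)$ for all $R_1,R_2>0$. For fixed alphabets, these channels form an open set.
\end{theorem}
\begin{IEEEproof}
Note that $C_1,C_2>0$ implies $D_l>0$. All quantities in the hypotheses are continuous functions of a positive $Q$, so the set is open.

For the lower bound, take a schedule in \eqref{eq:star} and, in its third stage, replace each $Z_i$ by a maximizer of $D_i(X\|\cdot)$. This does not decrease $d_1$ or $d_2$. By \eqref{eq:D3} and the second condition in \eqref{eq:coll}, it makes $d_3\ge\max\{d_1,d_2\}$. Theorem \ref{thm:lower} now gives $E\ge E_*$.

For the upper bound, fix a distribution $P$ on $\mathcal X$. Let $p_i$ be the probability that user $i$ is alone, and let $p_0=1-p_1-p_2$. Conditionally on user $i$ being alone, let $\omega_i$ be the output distribution and let $j_i\le C_i$ be the value of $I(X;Y)$. If $p_i=0$, take any $\omega_i\in\mathcal Q_i$ and $j_i=0$.

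For any distributions $q_{x_2}$ we have $I^1(P)\le\EE[D(Q_X\|q_{X_2})]$. Choose $q_0=\omega_1$, and $q_{x_2}=Q_{0,x_2}$ for $x_2\ne0$. Inputs with user 2 alone contribute zero. Inputs with neither user alone contribute at most $K$, by convexity of the divergence. Treating user 2 in the same way, we obtain
\begin{equation}\label{eq:Ii}
I^i(P)\le p_ij_i+Kp_0,\qquad i=1,2 .
\end{equation}
Let $t_i$ be the total variation distance from $\omega_i$ to $P_Y$. Then $t_1+t_2\ge\theta$, and Pinsker's inequality gives
\[
I^3(P)\ge\sum_{i=1,2}p_i\big(j_i+D(\omega_i\|P_Y)\big)\ge\sum_{i=1,2}p_i(j_i+2t_i^2)\ge p_1j_1+p_2j_2+\theta^2\min\{p_1,p_2\}.
\]

Now let $(r_1,r_2,b)\in\mathcal A$ and average over $U$. By \eqref{eq:DB} and the last two displays, $\theta^2\,\EE[\min\{p_1,p_2\}]\le2K\,\EE[p_0]$. Lemma \ref{lem:b} with $a=0$ gives $b(P)\le\Delta(\min\{p_1,p_2\}+p_0)$. Together with \eqref{eq:Ii}, this yields
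\[
b\le\Delta\Big(1+\frac{2K}{\theta^2}\Big)\EE[p_0],\qquad
\lambda\triangleq\frac{r_1}{C_1}+\frac{r_2}{C_2}\le1-\Big(1-\frac K{C_1}-\frac K{C_2}\Big)\EE[p_0].
\]
The first condition in \eqref{eq:coll} then gives $\lambda+b/D_l\le1$.

Take a schedule in Theorem \ref{thm:upper}; it has $\lambda>0$ because the rates are positive. Replace its first stage by one of duration $\alpha\lambda$ with rates $(r_1,r_2)/\lambda$. These rates lie on the segment from $(C_1,0)$ to $(0,C_2)$, and hence in $\mathcal C_0$. This frees time at least $\alpha b/D_l$. Add that time to the third stage, using a distribution that attains $D_l$. Both $\gamma d_1$ and $\gamma d_2$ grow by at least $\alpha b$, so $E\le E_*$.
\end{IEEEproof}

\begin{example}\label{ex:collision}
Let $\mathcal X_i=\{0,1,\dots,m\}$, fix $0<p<1/3$, put $\bar p=1-p$, and take $m$ large. The output is $(Y_1,Y_2,Y_3)$. For $i=1,2$, the bit $Y_i$ is $1\{X_i\ne0\}$, flipped independently with probability $p$. If $Y_i$ is the only one of these bits equal to $1$, and $X_i\ne0$, then $Y_3$ equals $X_i$ with probability $1/2$ and is uniform on $\{1,\dots,m\}$ otherwise. In all other cases $Y_3$ is uniform.

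This channel has product form, $\theta\ge1-2p$, and
\[
C\triangleq C_1=C_2=\tfrac12\bar p^2\log m+O(1),\qquad K=\tfrac12p\bar p\log m+O(1).
\]
The value of $\max_zD_1(x\|z)$ is at least $(1-2p)\log(\bar p/p)>0$ and depends only on who is active:
\[
\begin{array}{c|c|c|c}
\text{user 1 alone}&\text{user 2 alone}&\text{both}&\text{neither}\\\hline
D_a=\tfrac12\bar p^2\log m+O(1)&D_b=O(1)&\tfrac12p\bar p\log m+O(1)&O(1)
\end{array}
\]
The values for $D_2$ follow by symmetry. Since $2p<\bar p$, condition \eqref{eq:coll} holds for large $m$. \emph{Theorem \ref{thm:collision} therefore applies to every channel in a neighborhood of this one.}

For the channel itself, let $R_1+R_2<C$ and $\gamma_0=1-(R_1+R_2)/C$. We show that
\begin{equation}\label{eq:closed}
E(R_1,R_2)=\min\Big\{\gamma_0D_a,\ \ \gamma_0\frac{D_a+D_b}2+\frac{D_b}{2C}\max\{R_1,R_2\}\Big\}.
\end{equation}
For large $m$, the table gives $d_2\le D_a$ and $d_1+d_2\le D_a+D_b$. By \eqref{eq:Ii}, $r_1+r_2\le C$ on $\mathcal C_0$. Bound $\rho$ as in the proof of \eqref{eq:Ii}, using the capacity-achieving output distribution of $\mathcal Q_2$ when $x_1=0$. The four columns then contribute at most $0,C,K,K$ to $\rho$. Hence $\rho\le C$ and $h+\rho D_a/C\le D_a+D_b$.

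With user 1 first, \eqref{eq:sched} now gives $\alpha\ge(R_1+\alpha r_2)/C$ and $\gamma\le\gamma_0$. The value of the schedule is thus at most $\gamma_0D_a$, and twice its value is at most
\[
\eta h+\gamma(d_1+d_2)\le(1-\alpha)(D_a+D_b)-\frac{D_a}C(R_2-\alpha r_2)\le\gamma_0(D_a+D_b)+\frac{D_bR_2}C .
\]
To attain the smaller of these two bounds, let user 1 send alone for time $R_1/C$. Then take $\eta=R_2/C$ with $(\rho,h)=(C,D_b)$, and mix $(d_1,d_2)=(D_a,D_b)$ and $(D_b,D_a)$ in the third stage. Choosing the better order proves \eqref{eq:closed}.

Here $D_l=(D_a+D_b)/2$ and $D_u=D_a+D_b$, so both inequalities in \eqref{eq:old} are strict. At low rates the second term in \eqref{eq:closed} is the smaller one. Along a line $R_1+R_2=\text{const}$, it has a strict \emph{minimum} at $R_1=R_2$. Thus $E$ is not concave, and the set of rate pairs that support a given exponent need not be convex.
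\end{example}

\section{Conclusion}\label{sec:concl}
For positive MACs with feedback, we have given a single-letter converse with the same three stages as the coding scheme of \cite{HAP23}. It determines the reliability function at all positive rates for product-form channels and for an open set of collision channels. Outside these classes our bounds may differ in the data rates, in the term $\alpha b$, and in the constraint on simultaneous errors. We do not claim that Theorem \ref{thm:upper} improves on the earlier upper bounds for every channel.

\appendices
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We ignore rounding, omit stages of duration zero, and pad each block to length $n$. A sequence is \emph{typical} for $\mu$ if its type is within total variation $\delta$ of $\mu$. We use two facts from the method of types. First, $k$ i.i.d.\ samples from $\mu$ are typical for $\mu$ with probability tending to one. Second, if $\mu\ll\mu'$ and $k$ is large, then $k$ i.i.d.\ samples from $\mu'$ are typical for $\mu$ with probability at most $e^{-k(D(\mu\|\mu')-\delta')}$, where $\delta'>0$ tends to $0$ with $\delta$. One $\delta'$ serves for the finitely many pairs $(\mu,\mu')$ below.

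In each block, both messages are relabeled by fresh independent uniform permutations, and all sequences and codebooks are drawn anew. Given $W$, the outcomes of the blocks are then i.i.d., and the relabeled pair is uniform in each block. Stage 1 uses a code with rates at least $r_i-\delta$ and vanishing average error probability. Stage 2 uses $\lceil e^{\eta n(\rho-2\delta')}\rceil$ codewords.

Suppose that Stage 1 is decoded correctly. The transmitted codeword in Stage 2 is then typical with probability tending to one, and any other codeword is typical with probability at most $e^{-\eta n(\rho-\delta')}$. If both estimates are correct, the test in Stage 3 also passes with probability tending to one. So a block is rejected with probability $q_n\to0$.

Call an error type 1, 2 or 3 if only $W_1$, only $W_2$, or both are decoded wrongly. Given an error of type $i$ after Stage 2, the test in Stage 3 passes with probability at most $e^{-\gamma n(d_i-\delta')}$.

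Errors of types 1 and 3 must also pass Stage 2, during which user 1 sends the $Z_1$-sequence. Condition on any such outcome of Stage 1. For type 1, the transmitted codeword of user 2 must be typical, which has probability at most $e^{-\eta n(h-\delta')}$. For type 3, the sequence of triples $(X_1,Z_1,Y)$ must be typical for $P_{X_1Z_1Y}$. These triples are i.i.d.\ with distribution $P_{X_1Z_1Y'}$, so this has probability at most $e^{-\eta n(\bar h-\delta')}$.

Let $E_0$ be the minimum of the three terms in the theorem. A block accepts a wrong pair with probability at most $3e^{-n(E_0-\delta')}$. Averaged over the common randomness,
\[
\EE[T-n]=\frac{nq_n}{1-q_n},\qquad P_e\le\frac{3e^{-n(E_0-\delta')}}{1-q_n}.
\]
Since $T-n\ge0$, Markov's inequality gives a realization of the common randomness for which both quantities are at most three times these values. This is a deterministic VLC with $\EE[T]=n(1+o(1))$. Let $n\to\infty$, and let $\delta\to0$ sufficiently slowly. By \eqref{eq:sched}, the resulting codes have rates at least $R_1,R_2$ and exponent at least $E_0$. \hfill$\blacksquare$

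\section{Proof of Lemma \ref{lem:near}}\label{app:near}
Fix $P$ with marginals $P_1,P_2$. Let $\mu(x,y)=P(x)Q(y|x)$ and $\omega(x,y)=P_1(x_1)P_2(x_2)Q(y|x)$. By \eqref{eq:Delta}, $Q(y|x)Q(y|z)\le e^\Delta Q(y|x_1,z_2)Q(y|z_1,x_2)$. Averaging over $z\sim P_1\times P_2$ gives
\begin{equation}\label{eq:fact}
\log Q(y|x)\le\log\omega(y|x_1)+\log\omega(y|x_2)-\log\omega(y)+\Delta .
\end{equation}
Put $K_i=D(\mu_{X_iY}\|\omega_{X_iY})$ and $K_0=D(\mu_Y\|\omega_Y)$. By data processing, $K_0\le\min\{K_1,K_2\}$. The distributions $\mu$ and $\omega$ have the same $X_i$-marginals, so \eqref{eq:fact} yields
\[
(I^1+I^2-I^3)(P)=\EE_\mu\Big[\log\frac{Q(Y|X)\,\mu(Y)}{\mu(Y|X_1)\,\mu(Y|X_2)}\Big]\le\Delta-K_1-K_2+K_0\le\Delta-\max\{K_1,K_2\}.
\]
Applying this to $P_U$ and using \eqref{eq:DB}, we get $\EE[K_i]\le\Delta$.

Next, \eqref{eq:fact} and Pinsker's inequality give
\[
I^1(P)\le\EE_\mu\Big[\log\frac{Q(Y|X)}{\omega(Y|X_2)}\Big]\le\Delta+\EE_\mu\Big[\log\frac{\omega(Y|X_1)}{\omega(Y)}\Big]\le\Delta+I_\omega(X_1;Y)+L\sqrt{2K_1},
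\]
because the last logarithm is bounded by $L$ in absolute value. The same bound holds for user 2. Put $r_i'=\EE[I_{\omega_U}(X_i;Y)]$, where $\omega_U$ is built from $P_U$. Then $(r_1',r_2')\in\mathcal C_0$. By \eqref{eq:A} and Jensen's inequality, $r_i\le r_i'+\Delta+L\sqrt{2\Delta}$. \hfill$\blacksquare$

\end{document}
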